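# Circular copulas with prescribed pairs under strong dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when $d$ angles have a joint distribution in which every pair follows a prescribed Wehrly–Johnson copula. We treat every dimension $d$, in the limit where the pair $(i,j)$ has dispersion $t\delta_{ij}$ and $t\to0$. Centred wrapped Cauchy pairs are compatible for arbitrarily small $t$ if and only if $\delta$ is an $\ell_1$ metric, and they are then compatible for all $t$. We also determine which locations of order $t$ are possible. Centred von Mises pairs require $\delta$ to be a metric of negative type. The strict form of this condition is sufficient once the concentrations exceed a polynomial in $d$ and the inverse margin of strictness. The von Mises criterion is a case of a general theorem on binding densities proportional to $e^{-V_{ij}/t}$, where $V_{ij}$ is even and continuous with a unique quadratic minimum at zero. Apart from boundary cases, such pairs meet only two obstructions as $t\to0$, one Gaussian and one from large deviations.

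## 1 Introduction

The shape of a protein is described by many torsion angles, and their joint distribution is an object of current statistical modelling [3]. For two angles, a standard description of dependence is the copula of Wehrly and Johnson [18], usually with a wrapped Cauchy or a von Mises binding density. For more angles, one would like to keep these models for the pairs and to choose the strength of dependence separately for each pair, as one does with a Gaussian correlation matrix.

Kato, Ley, Loizidou and Mardia [10] pursued this aim for three angles. They constructed a copula whose three pairs are wrapped Cauchy, and they raised the question of higher dimensions. Their three pair parameters are tied by one equation, as Section 2 shows. This leads to a question that comes before the choice of any particular model: which pairwise dependences can be prescribed at all?

We answer this question in every dimension when the dependence is strong. Fix positive numbers $\delta_{ij}$ and let $t\to0$. For centred pairs, the three classical families give three different answers.

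| Binding densities | Condition on $\delta$ |
|---|---|
| wrapped normal, variance $t\delta_{ij}$ | negative type (classical) |
| von Mises, concentration $1/(t\delta_{ij})$ | metric of negative type, up to boundary cases (Theorem 3) |
| wrapped Cauchy, scale $t\delta_{ij}$ | $\ell_1$ metric (Theorem 1, Corollary 1) |

The second line is perhaps unexpected. A concentrated von Mises density is close in total variation to a wrapped normal one. Yet for $\delta=(1,1,3)$ and small $t$, three wrapped normal pairs are compatible and three von Mises pairs are not.

The hardest step is to construct a joint law whose pairs are *exactly* the prescribed ones. Theorem 2 does this for a large class of light-tailed densities, which may be multimodal and may differ in shape from pair to pair. In the wrapped Cauchy case we also determine the possible locations of order $t$. This extends a theorem of Puccetti, Rigo, Wang and Wang [13] from a cycle with equal scales to any connected graph with arbitrary scales.

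Section 2 states the problem and reviews earlier work. Section 3 treats wrapped Cauchy pairs, Section 4 light-tailed pairs and Section 5 von Mises pairs. Section 6 lists what remains open.

## 2 Bivariate circular copulas and their compatibility

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $x\in\mathbb T$, let $|x|\in[0,\pi]$ be its distance from $0$. A circular copula, or *circula* [8], is a distribution on $\mathbb T^d$ with uniform univariate marginals. The Wehrly–Johnson circula with *binding density* $g$ has density
$$
\frac1{2\pi}\,g(u_1-u_2).
$$
We do not consider the variant with $u_1+u_2$.

Wrapping a Cauchy density with location $\mu$ and scale $-\log\rho$ gives the bivariate wrapped Cauchy copula $\mathrm{BWC}(\mu,\rho)$ of [9, 11]. The von Mises choice $g(x)\propto e^{\kappa\cos x}$ is studied in [8, 16].

Throughout, $d\ge3$. For a pair $e=(i,j)$ we write $\Delta_eu=u_i-u_j$, and we call the image of a measure under $\Delta_e$ its *$e$-marginal*. Binding densities $(g_e)_{e\in E}$ are *compatible* if some circula has the corresponding Wehrly–Johnson circulas as its marginals on the pairs in $E$. Unless stated otherwise, $E$ consists of all pairs $i<j$.

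It suffices to find a distribution on $\mathbb T^d$ with $e$-marginals $g_e$. Indeed, adding one independent uniform angle to all coordinates makes each coordinate uniform and independent of the differences.

We use three notions from metric geometry [5]. Put
$$
H=\Big\{a\in\mathbb R^d:\sum_i a_i=0\Big\},\qquad Q_\delta(a)=-\sum_{i<j}\delta_{ij}a_ia_j ,
$$
with the conventions $\delta_{ji}=\delta_{ij}$ and $\delta_{ii}=0$.

- $\delta$ is of *negative type* if $Q_\delta\ge0$ on $H$. Equivalently, the $\delta_{ij}$ are squared Euclidean distances [15].
- $\delta$ is a *metric of negative type* if it also satisfies the triangle inequalities.
- $\delta$ is an *$\ell_1$ metric* if there are $\lambda_S\ge0$, indexed by $S\subset\{1,\dots,d\}$, such that
$$
\delta_{ij}=\sum_S\lambda_S\,|1_S(i)-1_S(j)|. \tag{1}
$$

Every $\ell_1$ metric is a metric of negative type.

The first line of the table follows from classical facts. If $\delta$ is of negative type, one wraps a suitable Gaussian vector. Conversely, the matrix $\mathbb E\cos(U_i-U_j)$ is positive semidefinite for any random angles, so
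$$
-\sum_{i<j}a_ia_j\,\mathbb E\{1-\cos(U_i-U_j)\}\ge0\qquad(a\in H). \tag{2}
$$
For wrapped normal pairs, dividing by $t$ and letting $t\to0$ gives $Q_\delta\ge0$.

Two known models have wrapped Cauchy pairs. The one-factor model of Jones, Pewsey and Kato [8], whose density is given in closed form in [3], has pair parameters $\rho_i\rho_j$. The trivariate copula of [10] can be written, after relabelling, with density proportional to $|z_1-az_2-bz_3|^{-2}$, where $z_k=e^{\mathrm iu_k}$ and $|a|+|b|<1$. By Theorems 2 and 3 of [10], its pair parameters $r_{ij}=\mathbb E\cos(U_i-U_j)$ satisfy
$$
r_{12}=a+br_{23},\qquad r_{13}=b+ar_{23},\qquad ab(1+r_{23}^2)=(1-a^2-b^2)r_{23}.
$$
Multiplying the first two equations gives $r_{12}r_{13}=r_{23}$. The three scales $-\log|r_{ij}|$ therefore always form a degenerate triangle.

For ordinary copulas, compatibility is an old problem; see [6]. For three circular pairs it amounts to coupling three angles so that their sum is constant. The version on the real line is called joint mixability [17]. Chen and Shepp [4] found that for Cauchy variables the constant need not be the sum of the locations. For $d$ standard Cauchy variables, the possible constants fill the interval $[-d\log(d-1)/\pi,\ d\log(d-1)/\pi]$ [13].

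The connection between stable laws and $L^p$ metrics is classical [2]. The earlier result closest in spirit to Corollary 1 is the description of tail-dependence matrices by $\ell_1$ metrics in [7].

## 3 Wrapped Cauchy pairs

We write $y^\pm=\max(\pm y,0)$ and set $0\log0=0$.

**Theorem 1.** *Let $E$ be the edge set of a connected graph on $\{1,\dots,d\}$, with an orientation chosen for each edge. Let $\delta_e>0$ and $\mu_e\in\mathbb R$ for $e\in E$. The following are equivalent.*

*(i) The copulas $\mathrm{BWC}(t\mu_e,e^{-t\delta_e})$, $e\in E$, are compatible for every $t>0$.*

*(ii) They are compatible for a sequence of values $t\to0$.*

*(iii) There are $b\in\mathbb R^d$ and a finite measure $\sigma$ on $\mathbb R^d$ with bounded support such that, for all $e\in E$,*
$$
\int(\Delta_ex)^+d\sigma=\int(\Delta_ex)^-d\sigma=\frac{\delta_e}{\pi},\qquad
\mu_e=\Delta_eb-\int\Delta_ex\,\log|\Delta_ex|\,d\sigma . \tag{3}
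$$

*(iv) There is a random vector $Y\in\mathbb R^d$ such that each $\Delta_eY$ is Cauchy with location $\mu_e$ and scale $\delta_e$.*

*Proof.* Wrapping $tY$ shows that (iv) implies (i). Clearly (i) implies (ii).

*Proof that (iii) implies (iv).* By [14, Lemma 14.11] there is a real constant $c$ such that
$$
\omega(s):=\int_0^\infty\big(e^{\mathrm irs}-1-\mathrm irs1_{\{r\le1\}}\big)\frac{dr}{r^2}
=-\frac\pi2|s|-\mathrm is\log|s|+\mathrm ics .
$$
By the Lévy–Khintchine theorem, some random vector $Y$ has characteristic function
$$
a\mapsto\exp\Big\{\mathrm i\langle a,b\rangle+\int\omega(\langle a,x\rangle)\,d\sigma\Big\}.
$$
The first part of (3) gives $\int\Delta_ex\,d\sigma=0$ and $\frac\pi2\int|\Delta_ex|\,d\sigma=\delta_e$. With the second part, we obtain $\mathbb E e^{\mathrm iz\Delta_eY}=e^{\mathrm iz\mu_e-\delta_e|z|}$.

*Proof that (ii) implies (iii).* Let $U$ have the prescribed pairs for a small value of $t$. Let $Y_k\in(-\pi,\pi]$ represent $U_k-U_1$, and let $X_e\in(-\pi,\pi]$ represent $\Delta_eU$.

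With probability $1-O(t)$ we have $|X_e|<\pi/d$ for all $e\in E$. On this event, summing along paths gives $|Y_k|<(d-1)\pi/d$ for all $k$, and hence $\Delta_eY=X_e$ for all $e\in E$.

Let $C_e$ be Cauchy with location $\mu_e$, scale $\delta_e$ and density $c_e$. Since $\mathbb P(|tC_e|>1)=O(t)$, every fixed continuous function $F$ satisfies
$$
\mathbb EF(\Delta_eY)=\mathbb E\big[F(tC_e);\,|tC_e|\le1\big]+O(t).
$$
Put $\ell=\log(1/t)$. Taking $F(y)=y^\pm$ gives
$$
\mathbb E(\Delta_eY)^\pm=\frac{\delta_e}\pi\,t\ell+O(t). \tag{4}
$$
The function $D(y)=c_e(y)-c_e(-y)$ is $O(y^{-3})$ at infinity, and $\int_0^\infty yD(y)\,dy=\mu_e$. Taking $F(y)=y\log|y|$ therefore gives
$$
\mathbb E\big[\Delta_eY\log|\Delta_eY|\big]
=t\int_0^{1/t}y(\log y-\ell)D(y)\,dy+O(t)
=-\mu_e\,t\ell+O(t). \tag{5}
$$

Define a measure $\sigma_t$ on the unit sphere and a vector $b_t$ by
$$
\int F\,d\sigma_t=\frac{\mathbb E\big[\|Y\|\,F(Y/\|Y\|)\big]}{t\ell},\qquad
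b_t=-\frac{\mathbb E[Y\log\|Y\|]}{t\ell}.
$$
By (4) and (5), the pair $(\sigma_t,b_t)$ satisfies (3) up to errors $O(1/\ell)$.

The graph is connected and $Y_1=0$, so (4) bounds the total mass of $\sigma_t$. The approximate form of (3) then bounds each $\Delta_eb_t$. This bounds $b_t$, whose first coordinate is zero. Along a subsequence, $\sigma_t$ converges weakly and $b_t$ converges. The integrands in (3) are continuous, so the limits satisfy (3). ∎

The vector $Y$ constructed above is $1$-stable. Thus a family of pairs that is compatible for arbitrarily small $t$ can always be realized by a wrapped stable law, rotated by a uniform angle.

### 3.1 Centred pairs and random variate generation

**Corollary 1.** *Let $E$ consist of all pairs. If the conditions of Theorem 1 hold for some locations, then $\delta$ is an $\ell_1$ metric.*

*Conversely, suppose that (1) holds. Let $W$ be a uniform angle and let the $C_S$ be standard Cauchy variables, all independent. Then*
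$$
U_i=W+t\sum_{S\ni i}\lambda_SC_S \pmod{2\pi} \tag{6}
$$
*has pairs $\mathrm{BWC}(0,e^{-t\delta_{ij}})$. If the constant vector and the vectors $1_S$ with $\lambda_S>0$ span $\mathbb R^d$, then $U$ has a density that is a rational function of $e^{\mathrm iu_1},\dots,e^{\mathrm iu_d}$.*

*Proof.* By (3), $\delta_{ij}=\frac\pi2\int|x_i-x_j|\,d\sigma$. Substituting
$$
|x_i-x_j|=\int_{\mathbb R}\big|1_{\{x_i>v\}}-1_{\{x_j>v\}}\big|\,dv
$$
gives (1). The claim about the pairs of (6) holds because the scales of independent Cauchy variables add.

The Fourier coefficient of $U$ at $m\in\mathbb Z^d$ vanishes unless $m\in H$. For $m\in H$ it equals $\exp(-t\sum_S\lambda_S|\langle m,1_S\rangle|)$. Under the spanning assumption the sum in the exponent is a norm on $H$, so the Fourier series converges absolutely. This norm is linear on each of finitely many rational cones that partition $H$. After triangulating these cones, the series becomes a finite sum of products of geometric series. ∎

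By Carathéodory's theorem, at most $d(d-1)/2$ sets $S$ are needed, so (6) gives a short simulation algorithm without rejection. Using only singletons gives the one-factor model of [8].

Recognizing $\ell_1$ metrics is NP-complete [1]. Hence so is deciding condition (i) of Theorem 1 for centred pairs and rational $\delta$.

### 3.2 Locations

Rotating individual coordinates changes $\mu_e$ by $\Delta_eb$, so only sums of locations around cycles matter. For a single cycle their range is explicit.

**Corollary 2.** *Let $E$ be the cycle with edges $e_k=(k,k+1)$, indices taken modulo $d$, and with parameters $(\mu_k,\delta_k)$. Let $\mathcal M$ be the set of symmetric nonnegative $d\times d$ matrices with zero diagonal and row sums $\delta_k$. The conditions of Theorem 1 hold if and only if $\mathcal M\neq\emptyset$ and*
$$
\pi\Big|\sum_k\mu_k\Big|\le\max_{m\in\mathcal M}\ \sum_{k,l}m_{kl}\log\frac{\delta_k}{m_{kl}} .
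$$
*For $d=3$, put $s=(\delta_1+\delta_2+\delta_3)/2$. The condition is then that $\delta_k\le s$ for all $k$ and*
$$
\pi|\mu_1+\mu_2+\mu_3|\le\sum_k\delta_k\log\delta_k-2\sum_k(s-\delta_k)\log(s-\delta_k).
$$

*Proof.* The vectors $y=(\Delta_{e_k}x)_k$ range over $H$. So (3) asks for a measure $\sigma$ on $H$ with
$$
\int y_k^\pm\,d\sigma=\frac{\delta_k}\pi,\qquad \sum_k\mu_k=-\int\sum_ky_k\log|y_k|\,d\sigma .
$$

For a nonnegative matrix $m$ with row sums $m_{k\cdot}$, let $\Phi(m)=\sum_{k,l}m_{kl}\log(m_{k\cdot}/m_{kl})$. This function is concave and positively homogeneous.

For $y\in H\setminus\{0\}$ put $m_{kl}(y)=y_k^+y_l^-/\sum_jy_j^+$, and put $m(0)=0$. This matrix has zero diagonal, row sums $y_k^+$ and column sums $y_l^-$. Since $m_{kl}(y)\le y_l^-$,
$$
\sum_ky_k\log|y_k|\le\Phi(m(y)).
$$
Let $\bar m=\pi\int m(y)\,d\sigma$. Jensen's inequality gives $-\pi\sum_k\mu_k\le\Phi(\bar m)$. The row sums and the column sums of $\bar m$ both equal $\delta_k$, so $\Phi(\bar m)=\Phi(\bar m^{\top})$. By concavity, the matrix $(\bar m+\bar m^\top)/2\in\mathcal M$ has at least this value of $\Phi$. Reflecting $\sigma$ gives the same bound for $\pi\sum_k\mu_k$.

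Conversely, take $m\in\mathcal M$. For each $k$, put mass $1/\pi$ at the vector whose $k$th coordinate is $\delta_k$ and whose other coordinates are $-m_{kl}$. This measure has the required first moments and gives $\pi\sum_k\mu_k=-\Phi(m)$. Its mixtures with its reflection give every value in $[-\Phi(m),\Phi(m)]$.

For $d=3$, the row sums force the entries of $m$ above the diagonal to be $s-\delta_3$, $s-\delta_2$ and $s-\delta_1$. ∎

When all $\delta_k=1$, the maximum is $d\log(d-1)$, and condition (iv) gives the theorem of [13].

## 4 Light-tailed pairs

For each pair $e$, let $V_e:\mathbb T\to[0,\infty)$ be even, continuous and positive away from $0$, with
$$
V_e(x)\sim\frac{x^2}{2\delta_e}\qquad(x\to0)
$$
for some $\delta_e>0$. For real $n=1/t>0$, let $g_{e,n}$ be the density proportional to $e^{-nV_e}$. We consider two conditions.

**(G)** $Q_\delta(a)\ge0$ for all $a\in H\setminus\{0\}$.

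**(E)** For every pair $e$ and every $x\ne0$ there is $u\in\mathbb T^d$ with $\Delta_eu=x$ and
$$
V_{e'}(\Delta_{e'}u)\le V_e(x)\qquad\text{for all }e'\ne e .
$$

Condition (E) says that a rare value of one difference does not force a still rarer value of another. We call either condition *strict* if its inequalities are strict.

**Theorem 2.** *Let the $V_e$ be as above.*

*(i) If the densities $g_{e,n}$ are compatible for arbitrarily large $n$, then (G) and (E) hold.*

*(ii) If (G) and (E) are strict, then the $g_{e,n}$ are compatible for all sufficiently large $n$, and the circula can be chosen to have a density.*

*Proof of (i).* There is $c>0$ such that $V_e(x)\ge c|x|^2$ on $\mathbb T$. Dominated convergence gives
$$
\sqrt n\int_{\mathbb T}e^{-nV_e}\to\sqrt{2\pi\delta_e},\qquad
n\int_{\mathbb T}(1-\cos x)g_{e,n}(x)\,dx\to\frac{\delta_e}2 . \tag{7}
$$
Hence (G) follows from (2).

Suppose that (E) fails at $(e,x)$, and put $v=V_e(x)$. By compactness there are $\alpha>0$ and an arc $I$ around $x$ such that $V_e\le v+\alpha$ on $I$ and
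$$
\max_{e'\ne e}V_{e'}(\Delta_{e'}u)\ge v+2\alpha\qquad\text{whenever }\Delta_eu\in I .
$$
If $U$ has the prescribed pairs, then, with positive constants $c_1,c_2$,
$$
c_1\sqrt n\,e^{-n(v+\alpha)}\le\mathbb P(\Delta_eU\in I)
\le\sum_{e'\ne e}\mathbb P\{V_{e'}(\Delta_{e'}U)\ge v+2\alpha\}
\le c_2\sqrt n\,e^{-n(v+2\alpha)} .
$$
This is impossible for large $n$. ∎

The proof of (ii) builds the joint law from three parts. A truncated Gaussian law supplies almost all of the mass. The configurations in (E) supply the tails exactly. A signed correction, dominated by the Gaussian part, removes the remaining error. We keep track of the constants for use in Section 5.

After rescaling $n$ and the $V_e$, we may assume that all $\delta_e\le1$. For $\eta,\xi\in(0,1/2]$ we use the following quantitative conditions.

**(G$_\eta$)** $Q_\delta(a)\ge\eta\|a\|^2$ for $a\in H$.

**(E$_\xi$)** For each $e$ there is a measurable map $u^e:(0,\pi]\to\mathbb T^d$ with $\Delta_eu^e(x)=x$ such that
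$$
V_{e'}(y)\le V_e(x)-\xi x^2\qquad\text{whenever }e'\ne e\text{ and }|y-\Delta_{e'}u^e(x)|\le2\xi x .
$$

Both are assumed in Sections 4.1 and 4.2. Put
$$
B=\max(d,1/\eta,1/\xi),\qquad M=4B,\qquad N=\binom d2 .
$$
The symbol $B^{O(1)}$ denotes a quantity bounded by a power of $B$ with an absolute exponent. Since $B\ge3$, it absorbs absolute constant factors.

### 4.1 Changing one pair and no other

Let $G$ be the centred Gaussian vector in $H$ with $\operatorname{Var}\langle a,G\rangle=Q_\delta(a)$ for $a\in H$, and let $p$ be its density on $H$. The difference $\Delta_eG$ has the $N(0,\delta_e)$ density, which we denote by $\varphi_e$. Note that $\delta_e\ge2\eta$.

For a fixed $e$, Gaussian regression gives
$$
G=(\Delta_eG)\,w+Y,\qquad \Delta_ew=1,\qquad \Delta_eY=0, \tag{8}
$$
with $Y$ independent of $\Delta_eG$. Since $\mathbb E\|G\|^2=d^{-1}\sum_{i<j}\delta_{ij}\le d/2$, we have
$$
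\|w\|\le B,\qquad\mathbb E\|Y\|^2\le B/2. \tag{9}
$$

The mixed derivative in the next proof is the one that appears in Plackett's identity for normal densities [12].

**Lemma 1.** *There is $L=B^{O(1)}$, $L\ge1$, with the following property. Let $r$ be an even measurable function that vanishes outside $[-M,M]$, with $\int r=0$ and $|r|\le\varphi_e$. Then there is a function $s$ on $H$ such that*
$$
|s(u)|\le L\,p(u)\,1_{\{\|u\|\le L\}},
$$
*the $e$-marginal of $s$ is $r$, and its $e'$-marginal is zero for every $e'\ne e$.*

*Proof.* Put $\psi(x)=\int_x^\infty(z-x)r(z)\,dz$, so that $\psi''=r$ almost everywhere. Because $r$ is even with integral zero, $\psi$ is even and vanishes outside $[-M,M]$. Because $\varphi_e$ decreases on $[0,\infty)$, each of $|\psi|$, $|\psi'|$ and $|\psi''|$ is at most $M^2\varphi_e$.

Choose a smooth function $\chi:H\to[0,1]$ that equals $1$ for $\|y\|\le B$ and $0$ for $\|y\|\ge2B$, with first and second derivatives bounded by an absolute constant. By (9), $\mathbb E\chi(Y)\ge1/2$.

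Write $u=xw+y$ with $x=\Delta_eu$. By (8), $p(u)=\varphi_e(x)p(y)/\varphi_e(0)$. Hence
$$
\Psi(u)=\psi(x)\,\frac{\chi(y)\,p(y)}{\varphi_e(0)\,\mathbb E\chi(Y)}
$$
has $e$-marginal $\psi$. It has compact support and a Lipschitz gradient.

Let $D_k$ denote differentiation along the projection of the $k$th coordinate vector onto $H$. For $e=(i,j)$, define
$$
s=-D_iD_j\Psi .
$$
For a smooth function $\theta$ and any pair $e'$, integration by parts gives
$$
\int_H\theta(\Delta_{e'}u)\,s(u)\,du=-\int_H\Psi(u)\,D_iD_j\{\theta(\Delta_{e'}u)\}\,du .
$$
If $e'\ne e$, then $e'$ omits $i$ or $j$, and the right side is zero. If $e'=e$, the right side is $\int\psi\theta''=\int r\theta$. This proves the claims about the marginals.

On the support of $\Psi$ we have $\|u\|\le MB+2B$. The linear maps $u\mapsto x$ and $u\mapsto y$ have norms $B^{O(1)}$. The inverse covariance of $G$ has norm at most $1/\eta$. So for $\|y\|\le2B$, the first two derivatives of $p$ at $y$ are bounded by $B^{O(1)}p(y)$. The product rule now gives $|s|\le B^{O(1)}p$. ∎

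### 4.2 A criterion at finite concentration

We magnify the circle by the factor $\sqrt n$ and write
$$
f_e(x)=n^{-1/2}g_{e,n}(x/\sqrt n),\qquad -\pi\sqrt n<x\le\pi\sqrt n .
$$

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Suppose that all $\delta_e\le1$, that (G$_\eta$) and (E$_\xi$) hold, that $\pi\sqrt n>B^{C_0}$, and that*
$$
\Big|\frac{\varphi_e(x)}{f_e(x)}-1\Big|\le B^{-C_0}\qquad\text{for all $e$ and all }|x|\le B^{C_0}. \tag{10}
$$
*Then the $g_{e,n}$ are compatible, and the circula can be chosen to have a density.*

*Proof.* Put $\varepsilon=1/(16NL)$. Choose $R\ge M$ with $R=B^{O(1)}$ and $B^5e^{-\xi R^2}\le\varepsilon/8$. Put
$$
R'=\max\big(L,\ BR+\sqrt{B/\varepsilon}\big).
$$
Both $1/\varepsilon$ and $R'$ are $B^{O(1)}$. We can therefore choose an absolute $C_0$ with $B^{C_0}\ge\max(2R',4/\varepsilon)$. Functions supported in $[-2R',2R']$ may then be regarded as functions on the magnified circle.

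*Step 1: the Gaussian part.* Let $p_0=p\,1_{\{\|u\|\le R'\}}$, and let $\gamma_e$ be its $e$-marginal. By (8), (9) and Chebyshev's inequality,
$$
(1-\varepsilon)\varphi_e1_{[-R,R]}\le\gamma_e\le\varphi_e1_{[-2R',2R']}.
$$
Put $h_e=f_e-(1-\varepsilon)\gamma_e$. These functions are even, and (10) gives
$$
\tfrac34\varepsilon f_e\le h_e\le f_e\quad\text{everywhere},\qquad h_e\le3\varepsilon f_e\quad\text{on }[-R,R]. \tag{11}
$$

*Step 2: configurations for the tails.* For $x>0$, define a random point $U^{e,x}$ of the magnified torus as follows. Start from $\sqrt n\,u^e(x/\sqrt n)$, and add independent uniform variables on $[-\xi x,\xi x]$ to the $d-2$ coordinates outside $e$. Put $U^{e,-x}=-U^{e,x}$. Then $\Delta_eU^{e,x}=x$.

Every pair $e'\ne e$ contains a coordinate outside $e$. So $\Delta_{e'}U^{e,x}$ has a density $q_{ee'}(x,\cdot)\le1/(2\xi|x|)$. At every $y$ in its support, (E$_\xi$) gives
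$$
f_e(x)\le\frac{f_e(0)}{f_{e'}(0)}\,e^{-\xi x^2}f_{e'}(y)\le B\,e^{-\xi x^2}f_{e'}(y). \tag{12}
$$
The last inequality uses (10) at $0$ and the bounds $2\eta\le\delta_e,\delta_{e'}\le1$.

Consider families $k=(k_e)$ of even functions, with the norm $\|k\|_f=\max_e\|k_e/f_e\|_\infty$. Define
$$
(Tk)_{e'}(y)=\sum_{e\ne e'}\int_{|x|>M}k_e(x)\,q_{ee'}(x,y)\,dx .
$$
This operator preserves evenness. It records what the tail configurations of each pair contribute to the other pairs.

Let $A\ge M$. By (12), the part of $T$ coming from $|x|>A$ has norm at most
$$
NB\int_{|x|>A}\frac{e^{-\xi x^2}}{2\xi|x|}\,dx\le B^5e^{-\xi A^2}. \tag{13}
$$
For $A=M$ this is at most $B^5e^{-16B}\le1/8$. Hence $I+T$ is invertible, and its inverse has norm at most $8/7$.

*Step 3: matching the tails.* Put $k=(I+T)^{-1}h$. Splitting $h$ at $|x|=R$ and using (11) and (13), we get
$$
\|Th\|_f\le\frac{3\varepsilon}8+\frac\varepsilon8=\frac\varepsilon2 .
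$$
Since $h-k=(I+T)^{-1}Th$, it follows that $\|h-k\|_f\le4\varepsilon/7$. Together with (10) and (11), this gives
$$
k_e\ge0\quad\text{everywhere},\qquad k_e\le4\varepsilon f_e\le8\varepsilon\varphi_e\quad\text{on }[-M,M]. \tag{14}
$$
Therefore
$$
\nu=\sum_e\int_{|x|>M}k_e(x)\,\operatorname{Law}(U^{e,x})\,dx
$$
is a nonnegative measure. Put $r_e=k_e1_{[-M,M]}$. The $e$-marginal of $\nu$ is
$$
k_e-r_e+(Tk)_e=h_e-r_e .
$$

*Step 4: matching the centre.* The measure $(1-\varepsilon)p_0+\nu$ has $e$-marginal $f_e-r_e$. All marginals of a measure have the same mass, so $a=\int r_e$ does not depend on $e$. By (14), $0\le a\le4\varepsilon$.

Let $p_1$ be the density of $G$ conditioned on $\|G\|\le2B$, an event of probability at least $1/2$. Its marginals $m_e$ are even, vanish outside $[-M,M]$, and satisfy $m_e\le2\varphi_e$. Thus $r_e-am_e$ is even, vanishes outside $[-M,M]$, has integral zero, and is at most $8\varepsilon\varphi_e$ in absolute value.

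By Lemma 1, there is a function $s_e$ whose $e$-marginal is $r_e-am_e$ and whose other marginals vanish, with $|s_e|\le8\varepsilon Lp_0$. By the choice of $\varepsilon$, $\sum_e|s_e|\le p_0/2$. Hence
$$
(1-\varepsilon)p_0+ap_1+\sum_es_e\ge0 .
$$
Wrap this density onto the magnified torus and add $\nu$. The result is a nonnegative measure with $e$-marginal
$$
(1-\varepsilon)\gamma_e+am_e+(r_e-am_e)+(h_e-r_e)=f_e .
$$

Finally, undo the magnification and add a common uniform rotation. This gives the required circula. The part coming from $H$ is then absolutely continuous. So is the part coming from $\nu$, because $x$, the $d-2$ added variables and the rotation have a joint density. ∎

### 4.3 Proof of Theorem 2(ii)

Strict (G) implies (G$_\eta$) for some $\eta$. We now verify (E$_\xi$), noting that this condition becomes weaker as $\xi$ decreases.

Fix $e$ and take $w$ from (8). For $e'\ne e$, the variables $\Delta_eG$ and $\Delta_{e'}G$ are not proportional. The Cauchy–Schwarz inequality therefore gives $(\Delta_{e'}w)^2<\delta_{e'}/\delta_e$. So for small $\xi$,
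$$
\frac{(|\Delta_{e'}w|+2\xi)^2}{2\delta_{e'}}<\frac1{2\delta_e}-\xi .
$$
By the behaviour of the potentials at $0$, the choice $u^e(x)=xw$ satisfies (E$_\xi$) on some interval $(0,x_0]$.

For $x_1\in[x_0,\pi]$, take a configuration given by strict (E), and move the first coordinate of the pair $e$ by $x-x_1$. By continuity, this satisfies (E$_\xi$) for $x$ near $x_1$ and some $\xi>0$. Finitely many such neighbourhoods cover $[x_0,\pi]$. Taking the smallest of the resulting values of $\xi$, over all $e$, proves (E$_\xi$).

The number $B$ is now fixed. By (7), $f_e\to\varphi_e$ uniformly on bounded intervals. So Proposition 1 applies for all large $n$. ∎

### 4.4 Unimodal densities and locations

For unimodal densities, condition (E) involves only three angles at a time.

**Proposition 2.** *Suppose that each $V_e$ is strictly increasing on $[0,\pi]$. Put $R_e(v)=\max\{x\in[0,\pi]:V_e(x)\le v\}$. Then (E) holds if and only if $(R_{ij}(v))$ satisfies the triangle inequalities for every $v>0$. If these inequalities are strict for all distinct triples and all $v>0$, then (E) is strict.*

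*Proof.* Apply (E) at $x=R_{ij}(v)$. The resulting configuration satisfies $|u_i-u_k|\le R_{ik}(v)$ and $|u_j-u_k|\le R_{jk}(v)$. This gives the triangle inequality.

Conversely, let $e=(i,j)$, $x\in(0,\pi]$ and $v=V_e(x)$. Put $u_k=\{R_{jk}(v)-R_{ik}(v)\}/2$, with $R_{kk}=0$. Then $u_i-u_j=x$. For every other pair, $|u_k-u_l|\le R_{kl}(v)$, with strict inequality in the strict case. Negative $x$ is handled by reflection. ∎

Unlike wrapped Cauchy pairs, light-tailed pairs leave almost no freedom in the locations. Suppose that the densities are shifted by $\mu_{ij}=-\mu_{ji}$, and let $h\in(-\pi,\pi]$ represent $\mu_{12}+\mu_{23}+\mu_{31}$. The three centred differences, represented in $(-\pi,\pi]$, have mean zero. Their sum equals $-h$ unless one of them has modulus at least $\pi/3$. Hence $|h|$ is at most $4\pi$ times the probability of that event, which is exponentially small in $n$.

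## 5 Von Mises pairs

The centred von Mises density with concentration $n/\delta_e$ corresponds to
$$
V_e(x)=\frac{2\sin^2(x/2)}{\delta_e}.
$$

**Theorem 3.** *Consider centred von Mises binding densities with concentrations $\kappa_{ij}=n/\delta_{ij}$, where $\delta_{ij}>0$.*

*(i) If they are compatible for arbitrarily large $n$, then $\delta$ is a metric of negative type.*

*(ii) There is an absolute constant $C$ with the following property. Suppose that all $\delta_{ij}\le1$ and that, for some $\eta>0$,*
$$
Q_\delta(a)\ge\eta\|a\|^2\quad(a\in H),\qquad
\delta_{ik}+\delta_{jk}-\delta_{ij}\ge\eta\quad(i,j,k\text{ distinct}).
$$
*Then the pairs are compatible for every $n\ge(d/\eta)^C$, and the circula can be chosen to have a density.*

*Proof of (i).* By Theorem 2(i), conditions (G) and (E) hold. Apply (E) to $e=(i,j)$ and $x=\pi$. Since $u_i-u_j=\pi$, every other index $k$ satisfies
$$
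1=\sin^2\frac{u_i-u_k}2+\sin^2\frac{u_j-u_k}2\le\frac{\delta_{ik}}{\delta_{ij}}+\frac{\delta_{jk}}{\delta_{ij}} .
$$

*Proof of (ii).* We verify (E$_\xi$) with $\xi=\eta^2/40$. Fix $e=(i,j)$. By the triangle inequalities,
$$
s_k=\frac{\delta_{ij}+\delta_{jk}-\delta_{ik}}{2\delta_{ij}}\in[0,1],\qquad s_i=1,\qquad s_j=0 .
$$
Define $w_k\in[0,1]$ by $\sin^2(\pi w_k/2)=s_k$, and put $u^e(x)=xw$. Then $\Delta_eu^e(x)=x$.

Let $e'=(k,l)\ne e$ and $\lambda=|w_k-w_l|$. At least one of $i,j$ lies outside $e'$, so
$$
|s_k-s_l|\le\frac{|\delta_{jk}-\delta_{jl}|+|\delta_{ik}-\delta_{il}|}{2\delta_{ij}}
\le\frac{\delta_{kl}-\eta/2}{\delta_{ij}}
\le\Big(1-\frac\eta2\Big)\frac{\delta_{kl}}{\delta_{ij}} .
$$
For $\alpha,\beta\in[0,\pi/2]$ we have
$$
\sin^2(\alpha-\beta)\le|\sin(\alpha-\beta)|\sin(\alpha+\beta)=|\sin^2\alpha-\sin^2\beta| .
$$
Thus $\sin^2(\pi\lambda/2)\le|s_k-s_l|$.

The ratio $\sin(\lambda\theta)/\sin\theta$ is nondecreasing on $(0,\pi/2]$, because $\theta\cot\theta$ decreases there. So $\sin(\lambda x/2)\le\sin(\pi\lambda/2)\sin(x/2)$ for $0<x\le\pi$. Combining these bounds with $V_e(x)\ge2x^2/\pi^2$ gives
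$$
V_{e'}(\lambda x)\le\Big(1-\frac\eta2\Big)V_e(x)\le V_e(x)-\frac{\eta x^2}{\pi^2}.
$$
Also $|V_{e'}'(y)|\le|y|/(2\eta)$. Moving the argument $\pm\lambda x$ by at most $2\xi x$ therefore changes $V_{e'}$ by at most $2\xi x^2/\eta=\eta x^2/20$. Since $\eta/\pi^2-\eta/20\ge\xi$, condition (E$_\xi$) holds. In particular, $B\le(d/\eta)^4$.

It remains to check (10). We have
$$
nV_e(x/\sqrt n)=\frac{x^2}{2\delta_e}+O\Big(\frac{x^4}{n\eta}\Big),\qquad
\sqrt n\int_{\mathbb T}e^{-nV_e}=\sqrt{2\pi\delta_e}\,\{1+O(1/n)\},
$$
with absolute implied constants. The second estimate is the usual expansion of the Bessel function $I_0(\kappa)$ at $\kappa=n/\delta_e\ge n$. Thus the hypotheses of Proposition 1 hold once $n$ exceeds an absolute power of $B$. ∎

### 5.1 Dependence on the dimension

The threshold in Theorem 3(ii) must grow at least linearly in $d$, even for fixed $\eta$.

Let $d=4m$, and place $m$ indices at each vertex of the square $\{0,1\}^2$. For $i\ne j$, let $\delta_{ij}$ equal $1/3$, $2/3$ or $1$ according as the two vertices are equal, adjacent or opposite. This is an $\ell_1$ metric plus the constant $1/3$, so the hypotheses hold with $\eta=1/6$.

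Put $\gamma(z)=1-I_1(n/z)/I_0(n/z)$, so that
$$
\gamma(z)=\frac z{2n}+\frac{z^2}{8n^2}+O(n^{-3}).
$$
Apply (2) with $a_i=\pm1$ according to the parity of the vertex. This gives
$$
m\{\gamma(1/3)-2\gamma(2/3)+\gamma(1)\}\le\gamma(1/3).
$$
The expression in braces is asymptotic to $1/(36n^2)$, and the right side to $1/(6n)$. So for large $n$ the pairs are incompatible whenever $d\ge25n$.

### 5.2 Comparison with wrapped Cauchy pairs

Every metric on at most four points is an $\ell_1$ metric [5]. So for $d\le4$ the conditions for the two families agree, apart from boundary cases.

They differ for $d=5$. Put $\delta_{34}=\delta_{35}=\delta_{45}=7$, and let all other $\delta_{ij}$ equal $4$. The triangle inequalities are strict. These numbers are also the squared distances of five affinely independent points in $\mathbb R^4$. Take the points $(\pm1,\sqrt{2/3},0,0)$, together with a centred equilateral triangle of side $\sqrt7$ in the last two coordinates. After rescaling $\delta$, Theorem 3 shows that the von Mises pairs are compatible for all large $n$.

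On the other hand, every $\ell_1$ metric satisfies the pentagonal inequality [5]
$$
\delta_{12}+\delta_{34}+\delta_{35}+\delta_{45}\le\sum_{i\le2<j}\delta_{ij}.
$$
Here it would read $25\le24$. By Corollary 1, the wrapped Cauchy pairs are incompatible for all small $t$.

## 6 Discussion

Under strong dependence, the choice of binding family determines which patterns of pairwise dependence are available. Wrapped Cauchy pairs allow exactly the $\ell_1$ metrics, and the model (6) attains all of them. Von Mises pairs allow a larger set when $d\ge5$, and its interior is recognized by one eigenvalue computation and the triangle inequalities. They allow less than wrapped normal pairs, because a difference near $\pi$ in one pair must be accounted for by the tails of the others.

Three questions remain open here. We have not determined the exact compatibility region at a fixed strength of dependence. Theorems 2 and 3 do not decide the cases in which (G) or (E) holds but is not strict. Finally, the von Mises circula of Theorem 3 is defined through a convergent Neumann series, and a version with a simple closed-form density would be more useful for likelihood inference.

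## References

[1] D. Avis and M. Deza. The cut cone, $L^1$ embeddability, complexity, and multicommodity flows. *Networks* 21, 1991.

[2] J. Bretagnolle, D. Dacunha-Castelle and J.-L. Krivine. Lois stables et espaces $L^p$. *Ann. Inst. H. Poincaré B* 2, 1966.

[3] G. Carrière, A. Lhéritier and F. Cazals. Circula-based multivariate distributions on the flat torus, with applications in structural biology. arXiv:2605.12577, 2026.

[4] R. Chen and L. A. Shepp. On the sum of symmetric random variables. *Amer. Statist.* 37, 1983.

[5] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[6] F. Durante, E. P. Klement and J. J. Quesada-Molina. Copulas: compatibility and Fréchet classes. arXiv:0711.2409, 2007.

[7] A. Janßen, S. Neblung and S. Stoev. Tail-dependence, exceedance sets, and metric embeddings. arXiv:2212.01044, 2022.

[8] M. C. Jones, A. Pewsey and S. Kato. On a class of circulas: copulas for circular distributions. *Ann. Inst. Statist. Math.* 67, 2015.

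[9] S. Kato. A distribution for a pair of unit vectors generated by Brownian motion. *Bernoulli* 15, 2009.

[10] S. Kato, C. Ley, S. Loizidou and K. V. Mardia. The trivariate wrapped Cauchy copula. arXiv:2401.10824, 2024.

[11] S. Kato and A. Pewsey. A Möbius transformation-induced distribution on the torus. *Biometrika* 102, 2015.

[12] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika* 41, 1954.

[13] G. Puccetti, P. Rigo, B. Wang and R. Wang. Centers of probability measures without the mean. arXiv:1704.02660, 2017.

[14] K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

[15] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44, 1938.

[16] G. S. Shieh and R. A. Johnson. Inferences based on a bivariate distribution with von Mises marginals. *Ann. Inst. Statist. Math.* 57, 2005.

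[17] B. Wang and R. Wang. Joint mixability. *Math. Oper. Res.* 41, 2016.

[18] T. E. Wehrly and R. A. Johnson. Bivariate models for dependence of angular observations and a related Markov process. *Biometrika* 67, 1980.
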